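# Sharp Lower Bounds for Stein Variational Message Passing with Infinitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Stein variational gradient descent (SVGD) gives each node of a graphical model a kernel on its Markov blanket. We show that this locality has a cost that infinitely many particles do not remove. On a homogeneous Gaussian cycle, started from an isotropic Gaussian with linear or doubly stochastic RBF kernels of radius $r$, the flow converges to a distribution that matches every local conditional and underestimates every marginal variance. On a long cycle with condition number $\kappa$, the limiting variance is $\Theta(\min\{r,\sqrt\kappa\})$, while the true variance is $\Theta(\sqrt\kappa)$. The ordinary RBF kernel with a large fixed bandwidth $h$ shows the same bias until time nearly $h^2$. For arbitrary smooth blanket kernels that respect the symmetry of the model, and an i.i.d. start, the max-divergence stays $\Omega(d)$ at all times on every interacting homogeneous pairwise model on an even periodic grid with $d$ nodes. On the Gaussian cycle, when $r+1$ divides $d$, we find the exact optimum of this divergence.

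## 1 Introduction

SVGD (Liu & Wang, 2016) approximates a density by moving particles along a kernel-smoothed descent direction of the KL divergence. With a global kernel, it tends to underestimate variances in high dimensions (Zhuo et al., 2018; Ba et al., 2022). This is an effect of having too few particles. Under suitable assumptions the infinite-particle flow converges to the target (Lu et al., 2019), and rates are known in several settings (Liu et al., 2023; Banerjee et al., 2024; Chizat et al., 2026).

Wang et al. (2018) and Zhuo et al. (2018) reduce the demand for particles by giving each node a kernel that sees only its Markov blanket. The resulting message passing algorithm, graphical SVGD, estimates variances much better in their experiments, and was developed further by Zhou & Qiu (2023). Its guarantee is that a distribution with zero local Stein discrepancy has the correct conditional of each node given its blanket. Wang et al. note that the joint distribution may still be wrong, and motivate the method by the practical importance of local marginals.

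This leaves open where the algorithm ends up. Their counterexample for the joint distribution has correct marginals, and they do not show that it is reached from independent coordinates. The marginal bounds of Cui et al. (2024) do not settle the question either. Those bounds use the error in the full score, whereas a local kernel sees only a conditional average of that error. We know of no earlier work that identifies a biased limit of the local flow.

In this paper, we determine what locality costs in two senses.

*i) Marginals.* We solve the flow on a Gaussian cycle from an isotropic Gaussian start, for a class of kernels that includes the linear kernel and a doubly stochastic RBF kernel with the median bandwidth. All these kernels lead to one limit, whose variances can be too small by an arbitrarily large factor, even with four nodes. On a long cycle with condition number $\kappa\ge9$, a small relative error $\delta$ takes kernel radius $\Theta(\sqrt\kappa\log(1/\delta))$. For the ordinary RBF kernel, we prove the same bias at large fixed bandwidth, over a long but finite time window.

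*ii) Densities.* For arbitrary smooth local kernels that respect a symmetry of the model and of a product initialization, we find a conserved integral. It gives a lower bound in max-divergence at all times. On the Gaussian cycle, with the radius plus one dividing the length, a local flow attains this bound exactly.

The second result builds on the classical fact that symmetric local algorithms act in the same way on a graph and on its covers (Angluin, 1980). Covers also explain the Bethe approximation behind belief propagation (Vontobel, 2013), and the ratio of partition functions in our bound is the one studied by Ruozzi (2012). Draxler et al. (2024) derive lower bounds for normalizing flows from a different Jacobian constraint, volume preservation.

## 2 Background

**Graphical SVGD.** Let $p$ be a positive differentiable density on $\mathbb R^d$, and write $s_i=\partial_i\log p$. Node $i$ has a set $\mathcal C_i$ that contains $i$ and its Markov blanket, and a kernel $k_i$ on the variables $x_{\mathcal C_i}$. The kernel may depend on the current distribution $q$, as it does when the bandwidth is a median distance. The velocity of node $i$ is

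$$
\phi_i(x)=\mathbb E_{y\sim q}\big[s_i(y)\,k_i(y_{\mathcal C_i},x_{\mathcal C_i})+\partial_{y_i}k_i(y_{\mathcal C_i},x_{\mathcal C_i})\big]. \tag{1}
$$

With infinitely many particles, one iteration pushes $q$ forward by $x\mapsto x+\epsilon\phi(x)$. The *population flow* is the continuous-time version $\dot X_t=\phi(X_t)$, where $\phi$ is computed from the law $q_t$ of $X_t$.

**Local Stein Discrepancy.** Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $k_i$. The discrepancy $\mathbb S$ satisfies

$$
\mathbb S(q\,\|\,p)^2=\sum_i\|\phi_i\|_{\mathcal H_i}^2,\qquad \frac{d}{dt}\mathrm{KL}(q_t\,\|\,p)=-\mathbb S(q_t\,\|\,p)^2. \tag{2}
$$

Suppose the kernels are strictly integrally positive definite on their own domains, satisfy Stein's identity under $q$, and the density-weighted local score errors are square integrable. Theorem 3 of Wang et al. (2018) then says that $\mathbb S=0$ exactly when

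$$
q(x_i\mid x_{\mathcal C_i\setminus i})=p(x_i\mid x_{\mathcal C_i\setminus i})\quad\text{for all } i. \tag{3}
$$

**Max-Divergence.** For positive continuous densities, let $D_\infty(p\,\|\,q)=\sup_x\log(p(x)/q(x))$. A rejection sampler for $p$ with proposal $q$ accepts with probability at most $e^{-D_\infty(p\|q)}$.

## 3 The Bias of Graphical SVGD

Our main example is the Gaussian Markov random field on a cycle,

$$
p(x)\propto\exp\Big[-\frac12\sum_{i\in\mathbb Z_d}(x_{i+1}-\rho x_i)^2\Big],\qquad 0<\rho<1. \tag{4}
$$

Its precision matrix $A$ is diagonally dominant and circulant, with eigenvalues

$$
a(\theta)=1+\rho^2-2\rho\cos\theta,\qquad \theta\in\tfrac{2\pi}{d}\mathbb Z_d.
$$

We write $\langle\cdot\rangle$ for the average over these $\theta$. We put $\kappa=(1+\rho)^2/(1-\rho)^2$, which is the condition number for even $d$.

We take $\mathcal C_i=\{i-r,\dots,i+r\}$ with $r\ge1$ and $d\ge2r+2$, so that no kernel sees the whole cycle. The original algorithm has $r=1$. Let $\mathcal T_r=\mathrm{span}\{1,\cos\theta,\dots,\cos r\theta\}$, the space of polynomials of degree at most $r$ in $\cos\theta$.

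To see the source of the bias, consider a shift-invariant linear velocity of radius $r$. It changes the *logarithm* of the covariance spectrum at a rate in $\mathcal T_r$. From an isotropic start, the log-spectrum therefore stays in $\mathcal T_r$, however far information travels. The log-spectrum of the target is $-\log a$, which is not in $\mathcal T_r$.

### 3.1 The Limit with Affine Kernels

Suppose that every node uses a kernel $k^\Lambda$ when its local marginal is $\mathcal N(0,\Lambda)$. We call this rule *affine* if $k^\Lambda$ satisfies Stein's identity under $\mathcal N(0,\Lambda)$ and

$$
\mathbb E_{y\sim\mathcal N(0,\Lambda)}\big[\Lambda^{-1}y\,k^\Lambda(y,x)\big]=G(\Lambda)x, \tag{5}
$$

where $G(\Lambda)$ is symmetric, positive definite and smooth in $\Lambda$. Appendix A verifies this for two examples:

- the linear kernel $1+x^\top y$;
- the doubly stochastic RBF kernel $\nu(x)e^{-\|x-y\|^2/h}\nu(y)$, where the positive weight $\nu$ makes $\mathbb E_y k^\Lambda(y,x)=1$, and $h$ is fixed or equal to the squared median distance.

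An iteration with an affine rule preserves centered Gaussians, and we use the Gaussian solution of the flow, which is the small-step limit.

**Theorem 1.** *Run the population flow on (4) from $\mathcal N(0,\sigma_0I)$, $\sigma_0>0$, with any affine rule. Its covariance converges exponentially fast to the circulant matrix $\Sigma^*$ with spectrum $e^{P^*}$, where $P^*$ is the unique element of $\mathcal T_r$ such that*

$$
\langle(1-ae^{P^*})Q\rangle=0\quad\text{for all }Q\in\mathcal T_r. \tag{6}
$$

*The limit $q^*=\mathcal N(0,\Sigma^*)$ satisfies (3), and*

$$
\mathrm{Var}_{q^*}(x_i)<\mathrm{Var}_p(x_i)\quad\text{for every } i.
$$

Thus the flow selects the best approximation in $\mathrm{KL}(\cdot\|p)$ within the exponential spectral family of Bloomfield (1973). The limit does not depend on the rule, the bandwidth or $\sigma_0$.

For $d=4$ and $r=1$, the solution is $P^*=\frac12(\log\kappa)\cos\theta$. Indeed, $ae^{P^*}$ then takes the values $1-\rho^2,\,1+\rho^2,\,1-\rho^2,\,1+\rho^2$, which satisfy (6). Averaging the two spectra gives

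$$
\frac{\mathrm{Var}_{q^*}(x_i)}{\mathrm{Var}_p(x_i)}=\frac{1-\rho^4}{1+\rho^4}.
$$

This ratio is about $0.21$ at $\rho=0.9$, and it tends to zero as $\rho\to1$.

With the linear kernel, (1) uses only two moments of $q$. The same covariance limit therefore holds for any finite particle set with initial mean zero and covariance $\sigma_0I$. In contrast, full-rank fixed points of SVGD with the global linear kernel have the exact covariance (Liu & Wang, 2018).

### 3.2 Dependence on the Kernel Radius

The next result measures how much larger kernel domains help. Let $v_r$ be the limit of $\mathrm{Var}_{q^*}(x_i)$ as $d\to\infty$. The true variance tends to $v=1/(1-\rho^2)$, which lies between $\sqrt\kappa/4$ and $\sqrt\kappa$.

**Theorem 2.** *The limit $v_r$ exists and is strictly increasing in $r$. There are universal constants $c,C,\delta_0>0$ such that:*

*i) For all $\rho\in(0,1)$ and $r\ge1$,*
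$$c\min\{r,v\}\le v_r\le C\min\{r,v\}.$$

*ii) For all such $\rho$ and $r$, with $\beta_r=\sum_{k>r}\rho^{2k}/k$,*
$$
\Big|\Big(1-\frac{v_r}{v}\Big)-2\beta_r\Big|\le C\,\frac{\rho^{r+1}}{(r+1)(1-\rho)}\,\beta_r .
$$

*iii) If $\kappa\ge9$ and $0<\delta\le\delta_0$, the least $r$ with $v_r\ge(1-\delta)v$ lies between $c\sqrt\kappa\log(1/\delta)$ and $C\sqrt\kappa\log(1/\delta)$.*

In particular, with blanket kernels the reported variance stays bounded while the true variance diverges. At weak coupling, the relative error is $\rho^4+O(\rho^6)$.

### 3.3 The Ordinary RBF Kernel

The unweighted RBF kernel does not preserve Gaussians. At a large bandwidth $h$, its flow nevertheless relaxes toward $\Sigma^*$ on the time scale $h$ and stays there far longer.

**Theorem 3.** *Fix $d,r,\rho,\sigma_0$ as in Theorem 1, and fix $\gamma\in(0,1)$. Run the population flow from $\mathcal N(0,\sigma_0I)$ with $k_i=\exp(-\|x_{\mathcal C_i}-y_{\mathcal C_i}\|^2/h)$. There are $c,C,h_0>0$, depending only on the fixed parameters, such that for $h\ge h_0$,*

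$$
\|\mathrm{Cov}(q_t)-\Sigma^*\|\le C\big(e^{-ct/h}+h^{-\gamma}\big)\qquad\text{for }0\le t\le h^{2-\gamma}.
$$

For the global RBF kernel, the same proof gives this bound with the true covariance $A^{-1}$ in place of $\Sigma^*$. The bias is therefore caused by locality.

### 3.4 Arbitrary Local Kernels

We now allow nonlinear velocities and non-Gaussian targets. Partition the nodes into $\ell$ classes of size $m$, so that $\mathcal C_i$ contains no other node from the class of $i$. Let $\iota:\mathbb R^\ell\to\mathbb R^d$ assign the value $y_b$ to every node of class $b$.

We call a $C^1$ field $\phi$ *admissible* if its Jacobian is bounded, each $\phi_i$ depends only on $x_{\mathcal C_i}$, and $\phi$ maps the subspace $\iota(\mathbb R^\ell)$ into itself. An *admissible flow* follows admissible fields that are continuous in $(t,x)$ together with their Jacobians, with the Jacobians bounded on bounded time intervals.

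Symmetry gives the subspace condition for graphical SVGD. Suppose the classes are the orbits of a permutation group that preserves $p$, $q_0$ and the rule for choosing kernels. By induction, every iterate is invariant and its velocity (1) is equivariant, so the velocity preserves the fixed subspace $\iota(\mathbb R^\ell)$. The same holds for the flow whenever its solution is unique. On a periodic grid with even sides, the classes can be the two checkerboard colors.

Define

$$
\Delta(p)=m\log\int_{\mathbb R^\ell}p(\iota y)^{1/m}\,dy.
$$

**Theorem 4.** *Let $q_0$ be a product of positive continuous densities that agree within each class.*

*i) Along every admissible flow and for all $t\ge0$,*
$$
\int q_t(\iota y)^{1/m}dy=1,\qquad\text{and hence}\qquad D_\infty(p\,\|\,q_t)\ge\Delta(p).
$$

*ii) Consider iterations $x\mapsto x+\epsilon_t\phi^t(x)$ with admissible fields. Let $\lambda_t=\sup_{x,i}\sum_j|\partial_j\phi_i^t(x)|$, and assume $\epsilon_t\lambda_t\le1/2$. Then for every $T$,*
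$$
D_\infty(p\,\|\,q_T)\ge\Delta(p)-2d\sum_{t<T}\epsilon_t^2\lambda_t^2.
$$

*iii) Suppose that the iterations in ii) are symmetric graphical SVGD iterations with RBF bandwidths $h_{i,t}$ and $|\mathcal C_i|\le N$. If $\epsilon_t\le\eta\min_i h_{i,t}$ and each step lowers the KL divergence by at least $\epsilon_t\mathbb S(q_t\|p)^2/2$, then for every $T$,*
$$
D_\infty(p\,\|\,q_T)\ge\Delta(p)-8\ell N^2\eta\,\mathrm{KL}(q_0\,\|\,p).
$$

Part iii) covers the median bandwidth used by Wang et al. (2018). It remains to evaluate $\Delta(p)$.

**Theorem 5.** *i) Let the graph be bipartite and $D$-regular with $D\ge2$, and take its sides $U,W$ as the classes. Let $p\propto\prod_{(i,j)}\psi(x_i,x_j)$, where the product runs over edges with $i\in U$. If $\psi$ is positive, continuous and not a product of two univariate functions, then $\Delta(p)\ge cd$, with $c>0$ depending only on $\psi$ and $D$.*

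*ii) For the target (4), let $\ell=r+1$ divide $d$, with $d\ge2\ell$, and take the residues modulo $\ell$ as the classes. Over all admissible flows from $\mathcal N(0,\sigma_0I)$ and all times,*
$$
\min D_\infty(p\,\|\,q_t)=\Delta(p)=\frac d\ell\log\frac1{1-\rho^\ell}-\log\frac1{1-\rho^d}.
$$
*For large $\sigma_0$, graphical SVGD with suitable time-dependent rank-one kernels attains this minimum.*

On an even periodic grid, then, no symmetric choice of smooth blanket kernels gives a rejection sampler with acceptance probability above $e^{-cd}$. When $\mathrm{KL}(q_0\|p)=O(d)$, the discrete algorithm in Theorem 4 iii) obeys such a bound once $\eta$ is below a constant independent of $d$.

## 4 Conclusion

Matching all local conditionals does not give graphical SVGD the right marginals, and its flow can reach a biased solution from the simplest initialization. For affine kernels on the Gaussian cycle, we identified that solution and the radius needed to reduce its error. For arbitrary symmetric local kernels, we gave a max-divergence bound that is exact on Gaussian cycles.

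We have not proved that the *marginal* bias of the ordinary RBF kernel persists as $t\to\infty$. Theorem 3 covers a finite window, and Theorem 4 does not exclude weak convergence. Our arguments also use exact symmetry, so they do not describe the long-time behavior of a fixed number of randomly initialized particles.

## A Proof of Theorem 1

Throughout the appendices, let

$$
f=-\log a,\qquad H(s)=e^s-1-s,\qquad F(P)=\tfrac12\langle H(P-f)\rangle.
$$

A centered Gaussian with circulant covariance of spectrum $e^P$ has KL divergence $d\,F(P)$ from $p$. As functions of $u=\cos\theta\in[-1,1]$, both $f$ and $1/a$ have positive derivatives of every order at least one.

**The two kernels are affine.** The linear kernel has $G=I$. For the weighted RBF kernel, let $\chi(\lambda)\in(0,1)$ solve $\chi/(1-\chi^2)=2\lambda/h$, and put $M=\chi(\Lambda)$. Consider the Mehler kernel

$$
k^\Lambda(y,x)=\frac{\mathcal N\big(y;\,Mx,\,(I-M^2)\Lambda\big)}{\mathcal N(y;\,0,\Lambda)}.
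$$

Along an eigenvector of $\Lambda$ with eigenvalue $\lambda$, its exponent is

$$
\frac{2\chi xy-\chi^2x^2-\chi^2y^2}{2\lambda(1-\chi^2)}.
$$

This is symmetric, with cross term $2xy/h$, so $k^\Lambda$ has the form $\nu(x)e^{-\|x-y\|^2/h}\nu(y)$. The product $k^\Lambda(\cdot,x)\mathcal N(\cdot\,;0,\Lambda)$ is a Gaussian density with mean $Mx$. This gives the normalization, Stein's identity, and (5) with $G=\Lambda^{-1}M$. The median bandwidth is smooth in $\Lambda$ by the implicit function theorem.

**Reduction to an ODE.** Let $q=\mathcal N(0,\Sigma)$, where $\Sigma$ is circulant with spectrum $\sigma$. All nodes then have the same local covariance $\Lambda$. Index local vectors by $j=-r,\dots,r$, let $e_0$ be the central unit vector, and write $s_i(y)=-\alpha^\top y_{\mathcal C_i}$. Stein's identity and (5) give

$$
\phi_i(x)=w^\top G(\Lambda)\,x_{\mathcal C_i},\qquad w=e_0-\Lambda\alpha,
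$$

where

$$
w_j=(I-A\Sigma)_{i,i+j}=\langle(1-a\sigma)\cos j\theta\rangle. \tag{7}
$$

Hence $\phi(x)=Bx$ with $B$ circulant, and $\dot\Sigma=B\Sigma+\Sigma B^\top$. For $P=\log\sigma$, this reads

$$
\dot P=2\sum_{|j|\le r}(Gw)_j\cos j\theta,\qquad \frac{d}{dt}F(P)=-w^\top Gw.
$$

Since $P$ is initially constant, this is a smooth ODE on $\mathcal T_r$.

**Convergence.** The grid has at least $r+2$ distinct cosines, so $F$ is coercive on $\mathcal T_r$ and has a positive definite Hessian. Its unique minimizer $P^*$ is characterized by (6). The trajectory stays in a compact convex sublevel set, and so exists for all time.

On that set, $F$ is strongly convex and $G\succeq cI$. By (7), $\|w\|$ is comparable to $\|\nabla F\|$. Therefore $\frac d{dt}F\le-c'(F-F(P^*))$, which gives exponential convergence.

At the limit, $w=0$, so $\Lambda^{-1}e_0=\alpha$. This says that $\partial_i\log q^*(x_{\mathcal C_i})=s_i(x)$, which is (3).

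**Sign of the bias.** Apply the following lemma with $\tilde f=f$, noting that the two variances are $\langle e^{P^*}\rangle$ and $\langle e^f\rangle$. $\square$

**Lemma A.1.** *Let $\tilde f$ be a smooth function of $u\in[-1,1]$ with $\tilde f^{(r+1)}>0$, and suppose that $1-ae^{\tilde f}$ is orthogonal to $\mathcal T_r$. Then $P^*$ interpolates $\tilde f$ at $r+1$ distinct points, and $\langle e^{\tilde f}\rangle>\langle e^{P^*}\rangle$. The same holds when $\langle\cdot\rangle$ is the average over the whole circle.*

*Proof.* By Rolle's theorem, $\tilde f-P^*$ has at most $r+1$ zeros. The function $V=a(e^{\tilde f}-e^{P^*})$ has the same sign as $\tilde f-P^*$ and is orthogonal to $\mathcal T_r$. Let $\omega(u)=\prod_k(u-u_k)$, where the $u_k$ are the sign changes of $V$ in $(-1,1)$.

If $\deg\omega\le r$, then $V\omega$ has constant sign and mean zero. This forces $V$ to vanish at all grid cosines, of which there are at least $r+2$, a contradiction. So there are $r+1$ sign changes, and $P^*$ interpolates $\tilde f$ at them.

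Let $Q\in\mathcal T_r$ interpolate $1/a$ at the same points. By the interpolation remainder formula, both $\tilde f-P^*$ and $1/a-Q$ have the sign of $\omega$. Hence

$$
\langle e^{\tilde f}-e^{P^*}\rangle=\langle V/a\rangle=\langle V(1/a-Q)\rangle>0.\qquad\square
$$

## B Proof of Theorem 2

As $d\to\infty$, the convex functions $F$ converge locally uniformly on $\mathcal T_r$ to a strictly convex coercive function. Their minimizers therefore converge. In this section $\langle\cdot\rangle$ is the circle average and $P^*$ is the limiting minimizer, so (6) holds and $v_r=\langle e^{P^*}\rangle$.

By Lemma A.1, the minimizer for radius $r+1$ interpolates $f$ at $r+2$ points. Its coefficient of $u^{r+1}$ is thus a divided difference of $f$, which is positive. Using this minimizer as $\tilde f$ in the lemma gives $v_{r+1}>v_r$.

**A comparison polynomial.** Put $\ell=r+1$. We have $f=2\sum_{k\ge1}\rho^k\cos(k\theta)/k$. Let $P_0$ be the truncation of this series at $k=r$, and set

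$$
g=P^*-f,\qquad g_0=P_0-f=-2\sum_{k\ge\ell}\frac{\rho^k}{k}\cos k\theta.
$$

We claim that $g_0\le2\pi$. This is clear at $\theta=0$. For $0<\theta\le\pi$, the terms with $k<1/\theta$ contribute negatively to $g_0$. With $K=\max\{\ell,\lceil1/\theta\rceil\}$, summation by parts bounds the remaining terms:

$$
\Big|\sum_{k\ge K}\frac{\rho^k}{k}\cos k\theta\Big|\le\frac1{K\sin(\theta/2)}\le\pi.
$$

Since $H(s)\le e^{2\pi}s^2/2$ for $s\le2\pi$, minimality of $P^*$ and Parseval's identity give

$$
\langle H(g)\rangle\le\langle H(g_0)\rangle\le e^{2\pi}\sum_{k\ge\ell}\frac{\rho^{2k}}{k^2}\le e^{2\pi}\min\Big\{\frac1r,\frac{\beta_r}{\ell}\Big\}. \tag{8}
$$

**Part i).** Let $L=\|P^*-P_0\|_\infty$. Bernstein's inequality bounds the $\theta$-derivative of $P^*-P_0$ by $rL$, so $|g-g_0|\ge L/2$ on an arc of length $1/r$. Using $|s|\le1+H(s)$ on this arc, together with (8), we obtain

$$
\frac{L/2-2}{2\pi r}\le\langle H(g)+H(g_0)\rangle\le\frac{2e^{2\pi}}r.
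$$

Thus $L$ is bounded by a universal constant, and $v_r$ is within a universal factor of $\langle e^{P_0}\rangle$.

Write $\exp(\sum_{k\le r}\rho^kz^k/k)=\sum_jc_jz^j$. By Parseval's identity, $\langle e^{P_0}\rangle=\sum_jc_j^2$. Comparison with the untruncated series, which equals $1/(1-\rho z)$, gives $0\le c_j\le\rho^j$, with equality for $j\le r$. Therefore $\sum c_j^2\le v$, and also

$$
\sum_j c_j^2\le\sum_j c_j\le\exp\Big(\sum_{k\le r}\frac1k\Big)\le er.
$$

In the other direction, since $\rho^2=1-1/v$,

$$
\sum_jc_j^2\ge v(1-\rho^{2\ell})\ge v(1-e^{-\ell/v})\ge(1-e^{-1})\min\{\ell,v\}.
$$

**Part ii).** We have $1/a=v(1+2\sum_{k\ge1}\rho^k\cos k\theta)$. Let $R=2v\sum_{k\ge\ell}\rho^k\cos k\theta$ be the tail of this series. By (6),

$$
v-v_r=\langle(1-e^g)/a\rangle=\langle(1-e^g)R\rangle=-\langle gR\rangle-\langle H(g)R\rangle.
$$

Since $g-g_0\in\mathcal T_r$, the first term equals $-\langle g_0R\rangle=2v\beta_r$. By (8), the second has absolute value at most

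$$
\frac{2v\rho^\ell}{1-\rho}\cdot\frac{e^{2\pi}\beta_r}{\ell}.
$$

**Part iii).** The assumption $\kappa\ge9$ means $\rho\ge1/2$. In this range, $\log(1/\rho)$, $1-\rho$, $1/v$ and $\kappa^{-1/2}$ agree up to universal factors. Put $z=\ell\log(1/\rho)$. Keeping the terms $\ell\le k<2\ell$ for the lower bound, we get

$$
\tfrac12e^{-4z}\le\beta_r\le\frac v\ell e^{-2z}.
$$

By part ii), there is a universal $z_0$ such that

$$
\tfrac12e^{-4z}\le1-v_r/v\le e^{-2z}\qquad\text{when }z\ge z_0. \tag{9}
$$

The first radius with $z\ge z_0$ has $z\le z_0+2\log2$. By monotonicity, all smaller radii have relative error above a universal positive constant. Take $\delta_0$ below this constant and at most $1/4$. Then (9) shows that the least sufficient radius has $z=\Theta(\log(1/\delta))$. $\square$

## C Proof of Theorem 3

Constants here depend only on $d,r,\rho,\sigma_0,\gamma$, and we assume $h\ge1$.

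**Preliminaries.** The integrand in (1) and its derivatives of order at most two are bounded by $C(1+\|y\|)$. On sets of bounded second moment, the velocity is thus Lipschitz in $x$, and Lipschitz in $q$ for the distance $W_2$. Also $\|\phi\|\le C(1+\mathbb E\|X_t\|)$. Picard iteration gives a unique global solution.

By uniqueness, $q_t$ is invariant under shifts and under $x\mapsto-x$. It has mean zero and a circulant covariance, whose spectrum we call $\sigma$. Replacing $q_t$ by the Gaussian with the same covariance cannot increase its KL divergence from $p$. Hence (2) gives $F(\log\sigma)\le F(\log\sigma_0)$. It follows that, at all times,

$$
c\le\sigma\le C,\qquad\|\phi\|\le C. \tag{10}
$$

**Expansion.** Use the time $\tau=2t/h\le2h^{1-\gamma}$, and let $\mu_\tau=1+\mathbb E\|X_\tau\|^5$. Put $z=\|x_{\mathcal C_i}-y_{\mathcal C_i}\|^2$. The velocity in the new time is

$$
\tfrac h2\phi_i(x)=\tfrac h2\,\mathbb E[s_i(y)e^{-z/h}]+\mathbb E[(x_i-y_i)e^{-z/h}].
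$$

We use $|e^{-z/h}-1+z/h|\le z^2/(2h^2)$ in the first term and $|e^{-z/h}-1|\le z/h$ in the second. Odd moments vanish, so with $w$ as in (7),

$$
\tfrac h2\phi_i(x)=\sum_{|j|\le r}w_jx_{i+j}+\zeta_i(x),\qquad\|\zeta(x)\|\le\frac{C\mu_\tau(1+\|x\|^4)}h. \tag{11}
$$

The linear part is a symmetric circulant matrix with spectrum $b=\Pi(1-a\sigma)$, where $\Pi$ is the orthogonal projection onto $\mathcal T_r$.

Suppose that $\mu_\tau\le M$ on an initial time interval. Differentiating the covariance and using (10) and (11) gives

$$
\partial_\tau\log\sigma=2b+\xi,\qquad\|\xi\|\le CM^2/h.
$$

Consequently,

$$
\tfrac12\partial_\tau\langle b^2\rangle=-2\langle a\sigma b^2\rangle-\langle a\sigma b\xi\rangle,
$$

and hence

$$
\|b\|\le Ce^{-c\tau}+CM^2/h. \tag{12}
$$

**The moment bound.** For $h\ge h_0(M)$, (12) bounds $\int\|b\|\,d\tau$ by a constant independent of $M$.

Consider a trajectory with $\|X_0\|\le h^{\gamma/10}$. As long as $\|X_\tau\|\le h^{\gamma/8}$, the time integral of $\|\zeta(X_\tau)\|$ is at most $CMh^{-\gamma/2}\le1$. Grönwall's inequality gives

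$$
\|X_\tau\|\le C_1(1+\|X_0\|),
$$

with $C_1\ge1$ independent of $M$. For large $h$ this is below $h^{\gamma/8}$, so the bound holds on the whole interval.

Every other trajectory satisfies $\|X_\tau\|\le\|X_0\|+Ch^2$ by (10). Because $X_0$ has Gaussian tails, these trajectories contribute at most $1$ to the fifth moment when $h$ is large. Thus

$$
\mu_\tau\le M_0:=2+C_1^5\,\mathbb E(1+\|X_0\|)^5.
$$

Take $M=M_0+1$. By continuity, $\mu_\tau\le M$ holds for all $\tau\le2h^{1-\gamma}$.

**Distance to the limit.** Put $P=\Pi\log\sigma$. Then

$$
\log\sigma-P=\int_0^\tau(I-\Pi)\xi=O(h^{-\gamma}).
$$

By (12), $\|\Pi(1-ae^P)\|\le C(e^{-c\tau}+h^{-\gamma})$. The left side is comparable to $\|\nabla F(P)\|$, and $F$ is strongly convex on bounded convex subsets of $\mathcal T_r$. The same bound therefore holds for $\|P-P^*\|$, and then for $\|\sigma-e^{P^*}\|$.

For the global kernel, $\Pi$ is replaced by the identity and $P^*$ by $f$. $\square$

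## D Proof of Theorem 4

For an admissible field, define $\bar\phi$ by $\phi(\iota y)=\iota\bar\phi(y)$. Let $J=\nabla\phi(\iota y)$ and $\bar J=\nabla\bar\phi(y)$. For every node $i$ in class $b$, the chain rule gives

$$
\bar J_{bb'}=\sum_{j\in\text{class }b'}J_{ij}.
$$

Node $i$ sees no other node of its class, so $\bar J_{bb}=J_{ii}$. Summing over $i$,

$$
\operatorname{tr}J=m\operatorname{tr}\bar J. \tag{13}
$$

Let $\bar q_0$ be the product of the $\ell$ initial class densities, so that $q_0(\iota y)=\bar q_0(y)^m$. Let $\bar q_t$ be its image under the flow, or the iterations, of $\bar\phi$.

**Part i).** Along a trajectory $y_t$ of $\bar\phi$, Liouville's formula and (13) give

$$
\frac d{dt}\log q_t(\iota y_t)=-\operatorname{tr}J=m\,\frac d{dt}\log\bar q_t(y_t).
$$

Hence $q_t(\iota y)^{1/m}=\bar q_t(y)$, which integrates to one. Now restrict the inequality $p\le e^{D_\infty(p\|q_t)}q_t$ to $\iota(\mathbb R^\ell)$, take $m$-th roots and integrate. This gives $\Delta(p)\le D_\infty(p\|q_t)$.

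**Part ii).** The absolute row sums of $J$ and $\bar J$ are at most $\lambda_t$. Since $\epsilon_t\lambda_t\le1/2$, both update maps are diffeomorphisms by the contraction principle. Moreover,

$$
|\log\det(I+\epsilon_tJ)-\epsilon_t\operatorname{tr}J|\le d\sum_{k\ge2}\frac{(\epsilon_t\lambda_t)^k}k\le d\,\epsilon_t^2\lambda_t^2.
$$

The same holds for $\bar J$ with $\ell$ in place of $d$. By (13) and $d=m\ell$,

$$
|\log\det(I+\epsilon_tJ)-m\log\det(I+\epsilon_t\bar J)|\le2d\,\epsilon_t^2\lambda_t^2.
$$

Changing variables at each step gives

$$
q_T(\iota y)\le\bar q_T(y)^m\exp\Big(2d\sum_{t<T}\epsilon_t^2\lambda_t^2\Big),
$$

and we conclude as in part i).

**Part iii).** Write $\mathbb S_t=\mathbb S(q_t\|p)$. For the RBF kernel, the reproducing property gives $|\partial_j\phi_i^t|\le\sqrt{2/h_{i,t}}\,\|\phi_i^t\|_{\mathcal H_i}$. These norms agree within a class, so (2) gives $\|\phi_i^t\|_{\mathcal H_i}^2\le\mathbb S_t^2/m$. Therefore

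$$
2d\sum_t\epsilon_t^2\lambda_t^2\le4\ell N^2\eta\sum_t\epsilon_t\mathbb S_t^2\le8\ell N^2\eta\,\mathrm{KL}(q_0\|p).\qquad\square
$$

## E Proof of Theorem 5

**Part i).** Here $m=d/2$. Let $Z$ be the normalizing constant of $p$, and let $\bar Z=\iint\psi^D$. There are $Dm$ edges, so

$$
\Delta(p)=m\log\bar Z-\log Z.
$$

If $\bar Z=\infty$, there is nothing to prove. Otherwise we use the bound of Galvin & Tetali (2004), following its proof by Lubetzky & Zhao (2015). Put

$$
\Psi(u_1,\dots,u_D)=\int\prod_{b=1}^D\psi(u_b,y)\,dy.
$$

Integrating out the side $W$ gives $Z=\int\prod_{j\in W}\Psi(x_{\mathcal N_j})\,dx_U$, where $\mathcal N_j$ is the set of neighbors of $j$.

Finner's inequality (1992) states that if each integration variable occurs in exactly $D$ nonnegative factors, then the integral of their product is at most the product of their $L^D$ norms. Hence $Z\le\|\Psi\|_D^m$.

By Hölder's inequality, $\Psi(u)^D\le\prod_b\int\psi(u_b,y)^Ddy$, so $\|\Psi\|_D\le\bar Z$. Equality would make $\psi(u_1,\cdot)$ and $\psi(u_2,\cdot)$ proportional for almost all $u_1,u_2$. By continuity, $\psi$ would then be a product. We may therefore take

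$$
c=\tfrac12\log(\bar Z/\|\Psi\|_D)>0.
$$

**Part ii).** On a cycle of length $k\ge2$, the map $x\mapsto(x_{i+1}-\rho x_i)_i$ has determinant of absolute value $1-\rho^k$. The normalizing constant in (4) is thus $Z_k=(2\pi)^{k/2}/(1-\rho^k)$, and

$$
\sum_{j=0}^{k-1}\log a(2\pi j/k)=2\log(1-\rho^k). \tag{14}
$$

The exponent of (4) at $\iota y$ is $m$ times the exponent for the cycle of length $\ell$ at $y$. So $\Delta(p)=m\log Z_\ell-\log Z_d$, which is the stated positive value. Theorem 4 gives the lower bound.

To attain it, we use the classical construction of one-sided approximations by Hermite interpolation (Bojanic & DeVore, 1966; see also Carneiro & Vaaler, 2010). Let $P\in\mathcal T_r$ interpolate $f$ at the $\ell$ points $u_j=\cos(2\pi j/\ell)$, $0\le j<\ell$, counted with multiplicity.

The point $1$ occurs once, the point $-1$ occurs at most once, and each interior point occurs twice. Hence $\prod_j(u-u_j)\le0$ on $[-1,1]$. Since $f^{(\ell)}>0$, the remainder formula gives $P\ge f$.

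Let $B$ be the circulant matrix with spectrum $b=(P-\log\sigma_0)/2$. The field $\phi(x)=Bx$ is admissible. At time one, its flow reaches the Gaussian $q_1$ with covariance spectrum $e^P\ge1/a$. The ratio $p/q_1$ is then largest at $x=0$, so

$$
D_\infty(p\,\|\,q_1)=\tfrac d2\langle P+\log a\rangle.
$$

Since $P$ has degree below $\ell$, its mean equals its average over the $\ell$ interpolation angles. By (14), $\langle P\rangle=-\frac2\ell\log(1-\rho^\ell)$. Applying (14) again with $k=d$ gives $D_\infty(p\|q_1)=\Delta(p)$.

Finally, suppose that $\sigma_0>\max e^P$. Then $b<0$, and the spectrum $\sigma_t=\sigma_0e^{2tb}$ satisfies $a\sigma_t\ge ae^P\ge1$ for $t\in[0,1]$. The last inequality is strict somewhere on the grid, because $\Delta(p)>0$. Therefore

$$
\alpha_t:=\mathbb E_{q_t}[s_i\phi_i+\partial_i\phi_i]=\langle(1-a\sigma_t)b\rangle>0.
$$

With the positive semidefinite local kernels $k_i(y,x)=\phi_i(y)\phi_i(x)/\alpha_t$, the velocity (1) equals $\phi_i$. The optimal flow is thus a graphical SVGD flow. $\square$
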